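# Classical Acquisition of Two-Layer Quantum Kernels on Independent Features: A Bandwidth Law for the Shot Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank acquisition reduces the measurements used by a quantum kernel method, but every new input must still be sent to the device. We ask how many shots are needed to replace the device by a classical function. We study fidelity kernels in which each of $d$ independent features, with known law, rotates one qubit in each of two layers. The input state, entangler and ancillas are arbitrary. For Gaussian features of standard deviation (bandwidth) $\sigma$ and root-mean-square error $1/8$, we determine the logarithm of the worst-case shot cost throughout $d^{-1/8}\le\sigma\le1$. It is of order $\sigma^{-2}$, up to a factor $\log d$ and an additive constant. The cost is polynomial in $d$ at constant bandwidth and at $\sigma=O(d^{-1/2})$, but it is $\exp(d^{\Omega(1)})$ at $\sigma=d^{-a}$ for every fixed $0<a<1/2$. Shrinking the bandwidth can therefore make this class harder. The hard kernels use a spin-squeezed input and are close to rank two. The upper bound rests on an inverse theorem: any function that correlates with a two-layer amplitude also correlates with a product function. That theorem covers all independent features taking at least three values modulo $2\pi$, with an explicit dependence on their laws. With four layers, the worst-case cost is $\exp(\Omega(d^{1/10}))$ even at constant bandwidth.

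## 1 INTRODUCTION

A quantum kernel method encodes each input in a quantum state and passes the fidelities between these states to a classical learner, usually a support vector machine (Havlíček et al., 2019). Each fidelity is estimated from repeated measurements, so the number of shots is a basic cost of the resulting quantum support vector machine (QSVM).

Do and Nguyen (2026) reduce this cost with ICAQKL, a finite-shot pivoted Cholesky method. With $r$ pivots and $N_s$ shots per entry, it spends at most $rN_s$ shots on each training or test point. Their experiments apply a depth-two map, built from single-qubit $Y$ rotations and entangling gates, to principal components of the data. They find that a small rank suffices, and they explicitly leave aside the question of quantum advantage.

We take up that question for two-layer maps with arbitrary entangling gates. If the kernel is close to low rank, must the device be used for every new point? Or can a single batch of shots produce a classical function that replaces it?

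The answer depends on the *bandwidth*, the scale of the rotation angles. Reducing the bandwidth is the usual remedy for kernel concentration (Shaydulin and Wild, 2022; Canatar et al., 2023). Numerical evidence suggests that it also makes quantum kernels resemble classical ones (Slattery et al., 2023). We prove that the worst case behaves in the opposite way over a wide range.

Let $T_2(d,\sigma)$ be the number of shots needed to acquire every two-layer kernel to root-mean-square error $1/8$ on $N(0,\sigma^2I_d)$ data. We show that

$$
c\,\sigma^{-2}-C\;\le\;\log\big(1+T_2(d,\sigma)\big)\;\le\;C\,\sigma^{-2}\log d,\qquad d^{-1/8}\le\sigma\le1 . \tag{1}
$$

Here and below, $c$ and $C$ are positive constants, universal unless stated otherwise.

The main difficulty is the upper bound. The entangler has exponentially many parameters, and low-degree approximation fails. For example, a GHZ input produces $\cos(x_1+\dots+x_d)$, whose Hermite degree is about $\sigma^2d$. We approximate by sums of product functions instead. As far as a two-layer amplitude can detect, each feature law contains a component that is uniform on the circle. This component yields a positive operator that controls all entanglers at once. We then analyze that operator one coordinate at a time by complex interpolation.

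For the lower bound, a squeezed input lets one layer measure sums of features with relative error $O(\sigma)$. This is accurate enough to identify one of $\exp(\Omega(\sigma^{-2}))$ regions of input space almost deterministically. The entangler records an arbitrary label of that region, and the second layer undoes the encoding.

Our contributions are as follows.

- **An inverse theorem for two-layer amplitudes.** For independent features with spread parameter $\gamma>0$ (Definition 2), Theorem 1 approximates every two-layer amplitude to error $\varepsilon$ by $d^{O(\gamma^{-1}\log(1/\varepsilon))}$ product functions. The bound does not depend on the entangler or the number of ancillas.

- **Acquisition with no further use of the device.** When the feature law is known, Theorem 2 obtains a classical positive-semidefinite (PSD) kernel from that many single shots on random pairs. Its fitting step is an exhaustive search. If Hadamard tests are available, Proposition 1 gives a surrogate whose fitting time obeys the same bound.

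- **A bandwidth law for Gaussian features.** Theorems 3 and 4 prove (1). They also show that, among power-law bandwidths $\sigma=d^{-a}$, the worst-case cost is superpolynomial exactly when $0<a<1/2$. The lower bound already holds for kernels close to rank two.

- **The role of the layer count.** Proposition 2 shows that four layers are hard for i.i.d. features with any fixed symmetric density. It also realizes the two- and four-layer constructions with polynomially many gates and one call to the Boolean function being embedded.

## 2 RELATED WORKS

Shot costs have been studied for QSVM training (Gentinetta et al., 2024), for inference (Gil-Fuster et al., 2026), and for adaptive allocation across kernel entries (Miroszewski, 2026; Xu et al., 2026; Do and Nguyen, 2026). In these settings a new input requires new measurements. Classical surrogates aim to remove that requirement (Schreiber et al., 2023).

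Several surrogate guarantees restrict either the input region or the circuit. Lerch et al. (2024) treat general circuits on patches of width $O(d^{-1/2})$, and Nair and Ferrie (2026) study tensor-train surrogates on local patches. Our bound at $\sigma=O(d^{-1/2})$ is the Gaussian form of this known phenomenon. Shin et al. (2026) show that a kernel can be evaluated classically when its core tensor has a known representation of small bond dimension. Egginger et al. (2026) simulate the standard two-layer IQP kernel by exploiting the product form of its couplings. Their map contains products of features and lies outside our model, while our input state and entangler are unrestricted.

The closest upper bounds are those of Huang et al. (2023) and Chen et al. (2024). They predict the output of an arbitrary channel on random *product* states by low-degree approximation. For single-axis rotations, Theorem 1 allows the rotations to act on an arbitrary *entangled* state, where low-degree approximation is false. Our interpolation step adapts the tensor-product arguments of Pisier (1998) and King (2003).

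Liu et al. (2021) constructed a kernel with a learning advantage, assuming that discrete logarithms are hard. Their inputs are discrete and available exactly. Our construction must work with continuous angles that are each used only twice. It combines spin squeezing (Kitagawa and Ueda, 1993) with the random partitions of Charikar et al. (1998). The limit on its precision is related to the limits that dephasing places on quantum metrology (Escher et al., 2011; Demkowicz-Dobrzański et al., 2012).

## 3 PRELIMINARIES

**Feature maps and fidelity kernels.** An encoding layer on $d$ data qubits and any finite number of ancillas is

$$
R(x)=\Big(\bigotimes_{j=1}^d e^{-ix_jY_j/2}\Big)\otimes I .
$$

**Definition 1 (Layered kernels and amplitudes).** An *$L$-layer kernel* is $\kappa^Q(x,x')=|\langle\phi(x')|\phi(x)\rangle|^2$, where

$$
|\phi(x)\rangle=R(x)W_{L-1}R(x)\cdots W_1R(x)|u\rangle .
$$

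The unit vector $u$ and the unitaries $W_\ell$ are arbitrary and independent of $x$. A *two-layer amplitude* is a function $a(x)=\langle v|R(x)WR(x)|u\rangle$ with unit vectors $u,v$ and $\|W\|\le1$.

Other rotation axes are covered by absorbing a change of basis into the fixed gates. In particular, $R(x)^\dagger=Z^{\otimes d}R(x)Z^{\otimes d}$ counts as one layer. A fixed final unitary does not change the kernel.

**Feature laws.** The features are independent, with known law $\mu=\mu_1\otimes\dots\otimes\mu_d$. Population principal components of Gaussian data are an example. For functions of one or two inputs, $\|\cdot\|$ denotes the norm of $L^2(\mu)$ or $L^2(\mu\otimes\mu)$.

**Definition 2 (Spread parameter).** Let $\Gamma_j$ be the Gram matrix of $(e^{-ix},1,e^{ix})$ in $L^2(\mu_j)$. Put

$$
\theta_j=\lambda_{\min}(\Gamma_j),\qquad \upsilon_j=1-|\mathbb Ee^{ix_j}|^2,\qquad \gamma=\min_j\theta_j/\upsilon_j .
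$$

We assume that every $\mu_j$ has at least three support points modulo $2\pi$, so that $0<\gamma\le1$. Uniform angles on the circle have $\gamma=1$. Gaussian features of variance $\sigma^2$ have $\gamma\ge\min(\sigma^2,1)/5$, as shown in Appendix A.

Some such assumption is necessary. On $\{0,\pi\}^d$, one layer writes the input in the computational basis and a second erases it, so any Boolean function can be computed in between.

**Product functions.** Let $V_j=\operatorname{span}(e^{-ix_j},1,e^{ix_j})\subset L^2(\mu_j)$ and $\mathcal V=\bigotimes_jV_j$. Every two-layer amplitude lies in $\mathcal V$. Let $\mathcal P$ be the set of functions $\prod_jg_j(x_j)$ with $g_j\in V_j$ and $\|g_j\|=1$. Define

$$
\|h\|_*=\max_{g\in\mathcal P}|\langle h,g\rangle| .
$$

**Finite-shot acquisition.** One shot on a pair $(x,x')$ returns a fresh Bernoulli variable with mean $\kappa^Q(x,x')$. An acquisition procedure knows $\mu$, sees the circuit only through shots, and may choose its pairs adaptively. It outputs a function $\widetilde\kappa$, whose error is $\|\widetilde\kappa-\kappa^Q\|$.

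For $\mu=N(0,\sigma^2I_d)$, let $T_L(d,\sigma)$ be the smallest shot budget with which some procedure achieves error at most $1/8$, with probability at least $2/3$, for every $L$-layer kernel.

## 4 METHODOLOGY

We first describe the structure of two-layer amplitudes. We then use it to acquire the kernel and carry the error through to the QSVM. Full proofs are in Appendix B.

### 4.1 Product Structure of Two-Layer Amplitudes

**Theorem 1 (Inverse theorem).** *Let the features be independent with spread $\gamma>0$, and put $k=25\gamma^{-1}\ln(2d)$. Every two-layer amplitude $a$ and every $h\in\mathcal V$ satisfy*

$$
|\langle h,a\rangle|\le\|h\|^{1-1/k}\big(\sqrt e\,\|h\|_*\big)^{1/k}. \tag{2}
$$

*Consequently, for $0<\varepsilon<1$ and $\Lambda=\sqrt e\,\varepsilon^{1-k}$, the function $a$ is within $\varepsilon$ of $\Lambda\operatorname{conv}(\mathcal P)$. It is also within $2\varepsilon$ of a function $\frac\Lambda N\sum_{\ell=1}^Ng_\ell$, where $g_\ell\in\mathcal P$ and $N=\lceil e\,\varepsilon^{-2k}\rceil$.*

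*Proof sketch.* Inner products in $V_j$ are unchanged if $\mu_j$ is replaced by a suitable mixture that is uniform with probability $\theta_j$. On the uniform coordinates, a frequency $\omega$ can contribute only if the spectral distributions of $u$ and $v$ overlap after a shift by $\omega$. This gives $|\langle h,a\rangle|^2\le\langle h,Gh\rangle$ for an operator $G$ that does not depend on $W$.

On one coordinate, at most one shift has overlap above $4/5$, which gives a spectral gap of $\gamma/25$. We use this gap to place $G$ in an analytic family on a strip. The family is contractive on one boundary line and is a bounded combination of product operators on the other. The three-lines theorem then gives (2).

Theorem 1 also applies to $x\mapsto\operatorname{Tr}[OR(x)\rho R(x)^\dagger]$ for any state $\rho$ and any $\|O\|\le1$. After purifying $\rho$, this is a two-layer amplitude.

### 4.2 Finite-Shot Kernel Acquisition

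**Theorem 2 (Classical acquisition).** *Let the features be independent with known law and spread $\gamma>0$. For $0<\varepsilon\le1/2$, put*

$$
B=(2d)^{C\gamma^{-1}\ln(1/\varepsilon)} .
$$

*There is a finite family $\mathcal K$ of PSD kernels with values in $[0,1]$, depending only on $\mu$ and $\varepsilon$, with the following properties.*

1. *$\ln|\mathcal K|\le B$, and each member can be evaluated in $B$ arithmetic operations from the numbers $e^{ix_j},e^{ix'_j}$.*
2. *Every two-layer kernel is within $\varepsilon/2$ of a member of $\mathcal K$.*
3. *For $0<\delta<1$, Algorithm 1 uses at most $B\ln(2/\delta)$ shots and has error at most $\varepsilon$ with probability at least $1-\delta$.*

> **Algorithm 1: Finite-Shot Classical Kernel Acquisition**
>
> **Require:** feature law $\mu$, accuracy $\varepsilon$, failure probability $\delta$.
>
> 1. Form the family $\mathcal K$ of Appendix B.2.
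> 2. Draw $T=\lceil8\varepsilon^{-4}\ln(2|\mathcal K|/\delta)\rceil$ independent pairs $(x_t,x'_t)$ from $\mu\otimes\mu$.
> 3. Take one shot $X_t$ on each pair.
> 4. Return a member $\widetilde\kappa\in\mathcal K$ minimizing $\sum_t(\widetilde\kappa(x_t,x_t')-X_t)^2$.

Algorithm 1 is nonadaptive and uses no labels, but its last step is an exhaustive search. The search can be avoided if the device also supports Hadamard tests for the real and imaginary parts of $\langle\phi(x')|\phi(x)\rangle$.

**Proposition 1 (Efficient fitting with Hadamard tests).** *In the setting of Theorem 2, $B$ Hadamard-test shots and $B$ classical arithmetic operations suffice to obtain, with probability at least $2/3$, a function within $\varepsilon$ of $\kappa^Q$. This function can be evaluated in $B$ operations, but need not be PSD.*

### 4.3 Integration with QSVM

Consider the SVM without intercept, with regularization $\lambda>0$ and label matrix $\mathbf Y=\operatorname{diag}(y_1,\dots,y_n)$. Its dual maximizes

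$$
\mathbf 1^\top\alpha-\tfrac1{2\lambda}\alpha^\top\mathbf Y\mathbf K\mathbf Y\alpha\quad\text{over }\alpha\in[0,1/n]^n .
$$

Its decision function is $f(z)=\lambda^{-1}\sum_i\alpha_iy_i\kappa(x_i,z)$. The following consequence is a perturbation bound in the style of Cortes et al. (2010).

**Corollary 1 (Training and prediction without the device).** *Fix a PSD kernel $\widetilde\kappa$ with values in $[0,1]$ and error at most $\varepsilon\le1$. Draw $x_1,\dots,x_n,z$ independently from $\mu$, and assign arbitrary labels. Let $f$ and $\widetilde f$ be the SVM decision functions for $\kappa^Q$ and $\widetilde\kappa$. Then*

$$
\big(\mathbb E|f(z)-\widetilde f(z)|^2\big)^{1/2}\le\frac2\lambda\Big(\varepsilon^2+\frac1n\Big)^{1/4}.
$$

One acquisition therefore serves all later training sets and labelings drawn on the same feature law.

## 5 BANDWIDTH RESULTS

### 5.1 Hard Kernels of Nearly Rank Two

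**Theorem 3 (Lower bound).** *For every $\varepsilon_0\in(0,1/8]$ there is $c=c(\varepsilon_0)>0$ with the following property. Let $\mu=N(0,\sigma^2I_d)$, and suppose that*

$$
m=\big\lfloor c\min\{\sigma^{-2},(\sigma^2d)^{1/3}\}\big\rfloor\ge1 .
$$

*There is a family of two-layer kernels on $d+1$ qubits, each within $\varepsilon_0$ of a $\{0,1\}$-valued kernel of rank at most two. Acquiring every member to error $1/8$ with probability $2/3$ requires at least $2^m/3-2$ shots.*

*Proof sketch.* Divide the qubits into $m$ blocks and prepare a squeezed state on each. After one layer, commuting observables estimate the $m$ block sums. Partition $\mathbb R^m$ into cells of Gaussian measure at most $2^{-m}$, so that the estimate usually lies in the correct cell. The entangler writes one arbitrary bit per cell to an ancilla, and the second layer reverses the first. Approximating the resulting kernel requires $\Omega(2^m)$ bits of information.

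The proof uses only that a shot returns one bit, so it also covers Hadamard tests. The same kernels are very cheap to use *with* the device. One shot against one random pivot tells whether a new point has the pivot's label, except with probability $\varepsilon_0$.

Most entanglers in Theorem 3 have very large circuits. The next result gives a version with small circuits and treats four layers.

**Proposition 2 (Embedding Boolean functions).** *Fix $\varepsilon_0\in(0,1/8]$ and one of the following settings.*

- *(a) $L=2$, $\mu=N(0,d^{-2a}I_d)$ for a fixed $0<a<1/2$, and $m=\lfloor d^{c}\rfloor$.*
- *(b) $L=4$, the features are i.i.d. with a fixed density symmetric about zero, and $m=\lfloor cd^{1/10}\rfloor$.*

*For some $c>0$ depending on the setting and on $\varepsilon_0$, and for all large $d$, there is a map $\chi:\mathbb R^d\to\{\pm1\}^m$, given by signs of block sums, such that $\chi(x)$ is uniform. For every $f:\{\pm1\}^m\to\{0,1\}$, some $L$-layer kernel is within $\varepsilon_0$ of*

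$$
\mathbf 1\big[f(\chi(x))=f(\chi(x'))\big].
$$

*Its feature map uses $\operatorname{poly}(d)$ gates and one reversible evaluation of $f$. Acquiring all these kernels to error $1/8$ with probability $2/3$ requires at least $2^m/3-2$ shots.*

Negating one block of features preserves $\mu$ and flips one sign. By averaging, a surrogate with error $\varepsilon$ therefore computes $f$ on all but a $4(\varepsilon+\varepsilon_0)^2$ fraction of inputs, given two data points and one bit as advice.

### 5.2 Main Result

**Theorem 4 (Bandwidth law).** *For all $d\ge2$ and $\sigma>0$,*

$$
c\min\{\sigma^{-2},(\sigma^2d)^{1/3}\}-C\;\le\;\ln\big(1+T_2(d,\sigma)\big)\;\le\;C\big(1+\min\{\sigma^{-2},\sigma^2d\}\big)\ln d .
$$

For $d^{-1/8}\le\sigma\le1$, both minima equal $\sigma^{-2}$, which gives (1). Table 1 collects the consequences.

**Table 1.** Worst-case shots for acquisition to error $1/8$ on $N(0,\sigma^2I_d)$ data.

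| Layers | Bandwidth | Shots |
|---|---|---|
| 1 | any | $O(d)$ |
| 2 | $\sigma=\Omega(1)$ | $\operatorname{poly}(d)$ |
| 2 | $\sigma=d^{-a}$, $0<a\le1/8$ | $\exp(d^{2a+o(1)})$ |
| 2 | $\sigma=d^{-a}$, $1/8<a<1/2$ | $\exp(d^{\Theta(1)})$ |
| 2 | $\sigma=O(d^{-1/2})$ | $\operatorname{poly}(d)$ |
| 4 | any fixed $\sigma>0$ | $\exp(\Omega(d^{1/10}))$ |

## 6 CONCLUSION

On independent Gaussian features at constant bandwidth and fixed accuracy, every two-layer angle-encoded kernel can be replaced by a polynomial-size classical kernel after polynomially many shots. No choice of entangler prevents this. At intermediate bandwidths the statement fails even for kernels of nearly rank two, and four layers make it fail at constant bandwidth. The success of a low-rank method therefore does not by itself show that the device is dispensable.

The results are asymptotic, and our constants are too large to guide experiments on a few qubits. They do not cover dependent features or encodings that contain products of features. Our hard instances use an entangled input state. The exact exponent for $d^{-1/2}\ll\sigma\ll d^{-1/8}$ remains open, as does the case of three layers at constant bandwidth.

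## A ADDITIONAL PRELIMINARIES

Inner products are conjugate-linear in the first argument. We use the following standard facts.

**Carathéodory–Toeplitz theorem.** Every PSD Toeplitz matrix of order three is the Gram matrix of $(e^{-ix},1,e^{ix})$ under a nonnegative measure on the circle (Grenander and Szegő, 1958).

**Three-lines theorem.** Let $\varphi$ be bounded and holomorphic on the strip $0\le\operatorname{Re}\zeta\le1$. If $|\varphi|\le M_0$ on its left edge and $|\varphi|\le M_1$ on its right edge, then $|\varphi(t)|\le M_0^{1-t}M_1^t$ for $0\le t\le1$.

**Least squares over a finite family.** Suppose a finite family $\mathcal K$ of $[0,1]$-valued functions has a member within $\varepsilon/2$ of $\kappa^Q$. Then steps 2–4 of Algorithm 1 achieve error at most $\varepsilon$ with probability at least $1-\delta$.

Indeed, the expected squared loss of $\widetilde\kappa$ equals $\|\widetilde\kappa-\kappa^Q\|^2$ plus a constant. By Hoeffding's inequality and a union bound, all empirical mean losses are within $\varepsilon^2/4$ of their expectations with that probability. The minimizer then has squared error at most $3\varepsilon^2/4$.

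**Spread of a Gaussian.** Let $\mu_j=N(0,\sigma^2)$ and $\eta=e^{-\sigma^2/2}$. Then $\upsilon_j=1-\eta^2$, and $\Gamma_j$ is symmetric Toeplitz with first row $(1,\eta,\eta^4)$. One eigenvalue is $1-\eta^4\ge\upsilon_j$. The other two have product $\upsilon_j^2$ and are at most $3$. Hence $\theta_j\ge\upsilon_j^2/3$, and

$$
\gamma\ge(1-e^{-\sigma^2})/3\ge\min(\sigma^2,1)/5 .
$$

## B THEORETICAL ANALYSIS

### B.1 The Inverse Theorem

For $g\in V_j$, write $g=\sum_{\omega=-1}^1\hat g(\omega)e^{i\omega x}$. Define PSD operators $E_{j,\omega}$ on $V_j$ by

$$
\langle g,E_{j,\omega}g\rangle=\theta_j|\hat g(\omega)|^2,
$$

and put $E_{j,\perp}=I-\sum_\omega E_{j,\omega}$.

The matrix $\Gamma_j-\theta_jI$ is PSD and Toeplitz, with diagonal $1-\theta_j$. There is therefore a probability measure $\nu_j$ such that, on $V_j$,

$$
\langle g,g'\rangle=\theta_j\langle g,g'\rangle_{\rm unif}+(1-\theta_j)\langle g,g'\rangle_{\nu_j}. \tag{3}
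$$

The second term is the form of $E_{j,\perp}$, so $E_{j,\perp}\succeq0$.

Let $p,q$ be distributions on $\{0,1\}^d$, with marginals $p_J,q_J$ on $J\subseteq[d]$. For $\omega\in\{-1,0,1\}^J$, define

$$
\beta_J(\omega)=\sum_{\substack{s,t\in\{0,1\}^J\\ s-t=\omega}}\sqrt{p_J(s)q_J(t)},
$$

with $\beta_\emptyset=1$. Put

$$
G(p,q)=\sum_{J,\omega}\beta_J(\omega)\bigotimes_{j\in J}E_{j,\omega_j}\otimes\bigotimes_{j\notin J}E_{j,\perp}.
$$

**Lemma 1 (Removing the entangler).** *For every two-layer amplitude $a$ there are $p,q$ such that $|\langle h,a\rangle|^2\le\langle h,G(p,q)h\rangle$ for all $h\in\mathcal V$.*

*Proof.* Let $Q_s$ project onto the joint eigenspace $Y_j=1-2s_j$, $j\in[d]$. Then $R(x)=\sum_se^{ix\cdot(s-\mathbf 1/2)}Q_s$. Set

$$
p(s)=\|Q_su\|^2,\qquad q(t)=\|Q_{\mathbf 1-t}v\|^2 .
$$

Choose $J$ by including each $j$ independently with probability $\theta_j$. For $j\notin J$, draw $x_j$ from $\nu_j$. Taking tensor products in (3) gives

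$$
\langle h,a\rangle=\mathbb E\,\langle h,a\rangle_{{\rm unif},J},
$$

where the inner product on the right integrates $x_J$ uniformly and holds the other coordinates fixed.

Fix $J$ and those other coordinates. Absorb the rotations outside $J$ into $u$ and $v$. They commute with the spectral projectors on $J$, so $p_J$ and $q_J$ do not change. The restricted amplitude is

$$
a=\sum_{s,t\in\{0,1\}^J}\sqrt{p_J(s)q_J(t)}\;W'_{ts}\,e^{ix_J\cdot(s-t)} .
$$

Here $W'$ is the matrix of $W$ between the normalized spectral components of the two vectors, with zero components omitted. Both families are orthonormal, so $\|W'\|\le1$.

Let $\hat h$ denote the Fourier coefficients of the restricted $h$. Put

$$
M_{st}=p_J(s)^{1/4}\,\overline{\hat h(s-t)}\,q_J(t)^{1/4},\qquad D_p=\operatorname{diag}(p_J),\qquad D_q=\operatorname{diag}(q_J).
$$

The matrices $D_p^{1/4}$ and $D_q^{1/4}$ have Schatten 4-norm one. Hölder's inequality for Schatten norms gives

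$$
|\langle h,a\rangle_{{\rm unif},J}|^2=\big|\operatorname{Tr}(W'D_p^{1/4}MD_q^{1/4})\big|^2\le\|M\|_F^2=\sum_\omega\beta_J(\omega)|\hat h(\omega)|^2 .
$$

The expectation of the right side is $\langle h,G(p,q)h\rangle$. Jensen's inequality completes the proof. ∎

**Lemma 2 (One-coordinate gap).** *Let $p,q$ be distributions on $\{0,1\}$, and put*

$$
\beta(\omega)=\sum_{s-t=\omega}\sqrt{p(s)q(t)},\qquad F=E_{j,\perp}+\sum_\omega\beta(\omega)E_{j,\omega}.
$$

*Then $\operatorname{Tr}F^k\le1+1/d$.*

*Proof.* Direct expansion and Cauchy–Schwarz give, respectively,

$$
\beta(0)^2+\big(\beta(1)-\beta(-1)\big)^2=1,\qquad\beta(1)+\beta(-1)\le1 .
$$

If $\beta(\pm1)>4/5$, then $\beta(\mp1)<1/5$ and $\beta(0)<4/5$. So there is an $\omega_*$ with $\beta(\omega)\le4/5$ for both $\omega\ne\omega_*$. Since all $\beta(\omega)\le1$,

$$
0\preceq F\preceq I-\tfrac15\sum_{\omega\ne\omega_*}E_{j,\omega}. \tag{4}
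$$

Let $r_\omega$ be the component of $e^{i\omega x}$ orthogonal to $e^{i\omega_*x}$. With $\ell=\omega-\omega_*$ and independent $x,x'\sim\mu_j$,

$$
\|r_\omega\|^2=1-|\mathbb Ee^{i\ell x}|^2=\tfrac12\mathbb E|e^{i\ell x}-e^{i\ell x'}|^2\le\ell^2\upsilon_j .
$$

Thus $\sum_{\omega\ne\omega_*}\|r_\omega\|^2\le5\upsilon_j$.

Any $g\in V_j$ orthogonal to $e^{i\omega_*x}$ equals $\sum_{\omega\ne\omega_*}\hat g(\omega)r_\omega$. Hence

$$
\|g\|^2\le5\upsilon_j\sum_{\omega\ne\omega_*}|\hat g(\omega)|^2 .
$$

By (4), $\langle g,Fg\rangle\le(1-\gamma/25)\|g\|^2$ on this two-dimensional subspace. The largest eigenvalue of $F$ is at most one, and by the min–max principle the other two are at most $1-\gamma/25$. Therefore $\operatorname{Tr}F^k\le1+2e^{-k\gamma/25}=1+1/d$. ∎

**Lemma 3 (Analytic family).** *For all $p,q$ there is a bounded holomorphic operator-valued function $\mathcal G$ on $0\le\operatorname{Re}\zeta\le1$ such that, for every real $\tau$:*

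1. *$\mathcal G(1/k)=G(p,q)$;*
2. *$\|\mathcal G(i\tau)\|\le1$;*
3. *$\mathcal G(1+i\tau)=\sum_\ell c_\ell|g_\ell\rangle\langle g'_\ell|$, with $g_\ell,g_\ell'\in\mathcal P$ and $\sum_\ell|c_\ell|\le e$.*

*Proof.* Keep $d$ and $k$ fixed. We induct on the number $d'\le d$ of coordinates, with $(1+1/d)^{d'}$ in place of $e$. For $d'=0$, take $\mathcal G=1$.

Split off the first coordinate. Let $p_1,q_1$ be its marginals. Let $p',q'$ be the marginals on the remaining coordinates, and let $p^s,q^t$ be their conditional laws given the first coordinate. Separating the terms with $1\notin J$ from those with $1\in J$ gives

$$
G(p,q)=E_{1,\perp}\otimes G(p',q')+\sum_{s,t\in\{0,1\}}\sqrt{p_1(s)q_1(t)}\;E_{1,s-t}\otimes G(p^s,q^t).
$$

Omit terms of weight zero and write this as $\sum_oF_o\otimes G_o$. Each $F_o$ is PSD, and $F=\sum_oF_o$ is the operator of Lemma 2. By induction, each $G_o$ has a family $\mathcal G_o$.

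Take all powers of $F$ on its support and extend them by zero. Put $P_o=F^{-1/2}F_oF^{-1/2}$, so that $P_o\succeq0$ and $\sum_oP_o\preceq I$. Define

$$
\mathcal G(\zeta)=\sum_oF^{k\zeta/2}P_oF^{k\zeta/2}\otimes\mathcal G_o(\zeta).
$$

This function is bounded and holomorphic on the strip. Property 1 holds because the support of $F_o$ lies in that of $F$.

For property 2, the factors $F^{ik\tau/2}$ are contractions. Moreover,

$$
\sum_oP_o\otimes\mathcal G_o(i\tau)=U^\dagger\Big(\bigoplus_oI\otimes\mathcal G_o(i\tau)\Big)U,
$$

where $U$ is the block column with entries $P_o^{1/2}\otimes I$. Since $U^\dagger U\preceq I$, this operator is a contraction.

For property 3, let $\zeta=1+i\tau$. The trace norm of $F^{k\zeta/2}P_oF^{k\zeta/2}$ is at most $\operatorname{Tr}(F^kP_o)$. These numbers sum to $\operatorname{Tr}F^k\le1+1/d$. Take the singular value decomposition of each such factor and tensor it with the expansion of $\mathcal G_o(\zeta)$. The total weight is at most $(1+1/d)^{d'}$. ∎

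**Proof of Theorem 1.** Apply the three-lines theorem to $\varphi(\zeta)=\langle h,\mathcal G(\zeta)h\rangle$. By Lemma 3, its modulus is at most $\|h\|^2$ on the left edge and at most $e\|h\|_*^2$ on the right edge. Lemma 1 gives $|\langle h,a\rangle|^2\le\varphi(1/k)$, which proves (2).

The right side of (2) equals $(\varepsilon\|h\|)^{1-1/k}(\Lambda\|h\|_*)^{1/k}$. Hence

$$
\operatorname{Re}\langle h,a\rangle\le\varepsilon\|h\|+\Lambda\|h\|_*\qquad\text{for all }h\in\mathcal V .
$$

The right side is the support function of the compact convex set $\{g\in\mathcal V:\|g\|\le\varepsilon\}+\Lambda\operatorname{conv}(\mathcal P)$. By separation, $a$ belongs to this set.

Finally we use Maurey's sampling argument. A point of $\Lambda\operatorname{conv}(\mathcal P)$ has the form $\Lambda\mathbb Eg$ for a random $g\in\mathcal P$. The average of $N$ independent copies of $\Lambda g$ has mean squared error at most $\Lambda^2/N\le\varepsilon^2$. Some realization attains this bound. ∎

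### B.2 From Amplitudes to Kernels

**Proof of Theorem 2.** Put

$$
\varepsilon_1=\varepsilon/12,\qquad D=\lceil\varepsilon_1^{-2}\rceil,\qquad\varepsilon_2=\varepsilon_1/(3\sqrt D).
$$

Let $\Lambda$ and $N$ be given by Theorem 1 at accuracy $\varepsilon_2$.

*The family.* The unit sphere of $V_j$ has a net of radius $\varepsilon_2/(\Lambda d)$ with at most $(3\Lambda d/\varepsilon_2)^6$ points. Let $\mathcal A$ consist of all functions $\frac\Lambda N\sum_{\ell=1}^Ng_\ell$ in which every factor of every $g_\ell$ lies in its net.

Rounding the factors of a member of $\mathcal P$ moves it by at most $\varepsilon_2/\Lambda$, by telescoping and independence. So every two-layer amplitude is within $3\varepsilon_2$ of $\mathcal A$.

For $\widetilde{\mathbf a}\in\mathcal A^D$, let $\mathbf g(x)$ be the projection of $\widetilde{\mathbf a}(x)$ onto the unit ball of $\mathbb C^D$. Let $\mathcal K$ consist of the kernels $|\langle\mathbf g(x'),\mathbf g(x)\rangle|^2$. These are PSD and take values in $[0,1]$. Evaluation takes $O(dDN)$ operations, and

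$$
\ln|\mathcal K|\le6dDN\ln(3\Lambda d/\varepsilon_2).
$$

Both quantities are $\varepsilon^{-O(k)}$, which proves part 1.

*Approximation.* Let $\lambda_1\ge\lambda_2\ge\cdots$ and $v_1,v_2,\dots$ be the eigenvalues and eigenvectors of $\mathbb E|\phi(x)\rangle\langle\phi(x)|$. Add ancillas if the dimension is below $D$. Each $a_i(x)=\langle v_i|\phi(x)\rangle$ is a two-layer amplitude.

Write $\mathbf a=(a_1,\dots,a_D)$ and $A(x,x')=\langle\phi(x')|\phi(x)\rangle$. Then

$$
\mathbb E\big|A(x,x')-\langle\mathbf a(x'),\mathbf a(x)\rangle\big|^2=\sum_{i>D}\lambda_i^2\le1/D\le\varepsilon_1^2 . \tag{5}
$$

Approximate each $a_i$ within $3\varepsilon_2$ by a member of $\mathcal A$. The vector $\mathbf a(x)$ lies in the unit ball and projection is nonexpansive, so $\mathbb E|\mathbf g-\mathbf a|^2\le\varepsilon_1^2$. Thus $\langle\mathbf g(x'),\mathbf g(x)\rangle$ is within $3\varepsilon_1$ of $A$.

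Both functions have modulus at most one. Their squared moduli therefore differ by at most $6\varepsilon_1=\varepsilon/2$ in norm. This proves part 2. Part 3 follows from the least-squares bound in Appendix A, after enlarging $C$. ∎

**Proof of Proposition 1.** We use a sequential truncation of the kind used for matrix product states (Cramer et al., 2010; Bakshi et al., 2025).

Regard $A$ as a function of $2d$ independent variables. It lies in a tensor product of three-dimensional spaces $V_1,\dots,V_{2d}$. Two Hadamard-test shots give an unbiased estimate $\widehat A$ of any value of $A$, with $|\widehat A|^2=2$.

In (5), replace each $a_i$ by a point of $\Lambda\operatorname{conv}(\mathcal P)$ within $\varepsilon_2$. This shows that $A$ is within $2\varepsilon_1$ of $D\Lambda^2$ times a convex combination of unit product functions in the $2d$ variables.

Fix an integer $r$ and start with $S_0=\mathbb C$. Suppose $S_{t-1}\subseteq V_1\otimes\dots\otimes V_{t-1}$ has dimension at most $r$. Let $\mathbf b$ be the column vector of functions in an orthonormal basis of $S_{t-1}\otimes V_t$. Write $w$ for the first $t$ variables and $z$ for the rest, and define

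$$
\mathbf c(z)=\mathbb E_w\big[\overline{\mathbf b(w)}A(w,z)\big],\qquad\rho_t=\mathbb E_z\,\mathbf c(z)\mathbf c(z)^\dagger .
$$

The matrix $\rho_t$ is PSD with trace at most one. For independent $w,w',z$ and independent shots,

$$
\widehat A(w,z)\,\overline{\widehat A(w',z)}\;\overline{\mathbf b(w)}\,\mathbf b(w')^\top
$$

is unbiased for $\rho_t$, and its mean squared Frobenius norm is at most $36r^2$.

Average $O(dr^4)$ copies and take the Hermitian part. The result is within $1/r$ of $\rho_t$, except with probability $1/(12d)$. Let $S_t$ be spanned by the functions corresponding to its top $r$ eigenvectors, or by all of them if there are fewer. On the discarded subspace, the quadratic form of $\rho_t$ is at most $3/r$.

Let $\Pi_t$ project onto $S_t\otimes V_{t+1}\otimes\dots\otimes V_{2d}$. For every unit product function $g$, Cauchy–Schwarz in $z$ gives

$$
|\langle g,(\Pi_{t-1}-\Pi_t)A\rangle|\le\sqrt{3/r}.
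$$

Summing over $t$, the residual $H=A-\Pi_{2d}A$ satisfies

$$
\|H\|^2=\langle H,A\rangle\le2\varepsilon_1\|H\|+2dD\Lambda^2\sqrt{3/r}.
$$

Choose $r=\varepsilon^{-O(k)}$ so that the last term is at most $3\varepsilon_1^2$. Then $\|H\|\le3\varepsilon_1$.

A further $O(r/\varepsilon_1^2)$ samples estimate the coefficients of $\Pi_{2d}A$ to total error $\varepsilon_1$, with probability at least $5/6$. The resulting $\widetilde A$ is within $4\varepsilon_1$ of $A$. Hence $\min(1,|\widetilde A|^2)$ is within $8\varepsilon_1\le\varepsilon$ of $\kappa^Q$.

The bases are evaluated by successive matrix products, so the total work is $\operatorname{poly}(d,r,1/\varepsilon)$. ∎

### B.3 QSVM Stability

**Proof of Corollary 1.** Off-diagonal entries of $\mathbf K-\widetilde{\mathbf K}$ have second moment at most $\varepsilon^2$, and diagonal entries have modulus at most one. Hence

$$
\mathbb E\|\mathbf K-\widetilde{\mathbf K}\|_2/n\le\varepsilon_n:=(\varepsilon^2+1/n)^{1/2}.
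$$

Let $\mathbf c=\mathbf Y\alpha/\lambda$ and $\widetilde{\mathbf c}=\mathbf Y\widetilde\alpha/\lambda$ for the two dual solutions. Both $\widetilde{\mathbf c}$ and $\Delta=\mathbf c-\widetilde{\mathbf c}$ have norm at most $1/(\lambda\sqrt n)$.

Adding the two first-order optimality conditions gives $\Delta^\top(\mathbf K\mathbf c-\widetilde{\mathbf K}\widetilde{\mathbf c})\le0$. Therefore

$$
\Delta^\top\mathbf K\Delta\le\Delta^\top(\widetilde{\mathbf K}-\mathbf K)\widetilde{\mathbf c}\le\frac{\|\mathbf K-\widetilde{\mathbf K}\|_2}{\lambda^2n}.
$$

Let $\mathbf k_z$ and $\widetilde{\mathbf k}_z$ be the train–test kernel vectors. Since $\kappa^Q(z,z)=1$,

$$
|f(z)-\widetilde f(z)|\le(\Delta^\top\mathbf K\Delta)^{1/2}+\frac{|\mathbf k_z-\widetilde{\mathbf k}_z|}{\lambda\sqrt n}.
$$

The root mean square is at most $(\sqrt{\varepsilon_n}+\varepsilon)/\lambda\le2\sqrt{\varepsilon_n}/\lambda$. ∎

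### B.4 Lower Bounds

We first show that reading a cell label reliably produces a hard family. We then construct the readout.

**Lemma 4 (From readout to hardness).** *Let $\chi(x)$ take countably many values, each with probability at most $2^{-m}$. Let $U(x)$ consist of $L_0$ encoding layers and fixed unitaries. Suppose a unit vector $u$ and orthogonal projectors $\Pi_c$ summing to $I$ satisfy*

$$
\mathbb E\|\Pi_{\chi(x)}U(x)u\|^2\ge1-\varepsilon_0^2/32,\qquad\varepsilon_0\le1/8 . \tag{6}
$$

*For every binary labeling $f$ of the cells, there is a $2L_0$-layer kernel $\kappa_f$, using one extra qubit, within $\varepsilon_0$ of*

$$
\kappa_f^0(x,x')=\mathbf 1[f(\chi(x))=f(\chi(x'))].
$$

*Acquiring every $\kappa_f$ to error $1/8$ with probability $2/3$ requires $T\ge2^m/3-2$ shots.*

*Proof.* Start from $u\otimes|0\rangle$. Apply $U(x)$, then the fixed unitary $\sum_c\Pi_c\otimes X^{f(c)}$, then $U(x)^\dagger$. The result is

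$$
\phi_f(x)=\sum_cU(x)^\dagger\Pi_cU(x)u\otimes|f(c)\rangle .
$$

Its overlap with $u\otimes|f(\chi(x))\rangle$ is real and at least $\|\Pi_{\chi(x)}U(x)u\|^2$. The distance $\Delta(x)$ between these two states thus satisfies $\mathbb E\Delta^2\le\varepsilon_0^2/16$. Since $|\kappa_f-\kappa_f^0|\le2\Delta(x)+2\Delta(x')$, we obtain $\|\kappa_f-\kappa^0_f\|\le\varepsilon_0$.

For two labelings, put $\varrho=\mathbb E(-1)^{f(\chi(x))+f'(\chi(x))}$. Then

$$
\|\kappa_f^0-\kappa_{f'}^0\|^2=(1-\varrho^2)/2 .
$$

If one function is within $1/8$ of both $\kappa_f$ and $\kappa_{f'}$, the left side is at most $1/4$. In that case $\varrho^2\ge1/2$.

Now fix $f'$ and choose $f$ by independent fair bits. The squared cell probabilities sum to at most $2^{-m}$, so Hoeffding's inequality gives

$$
\Pr(\varrho^2\ge1/2)\le2\exp(-2^m/4).
$$

Any fixed output is therefore accurate for at most this fraction of labelings.

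Once its internal randomness is fixed, a procedure using $T$ shots has at most $2^T$ possible outputs. Its average success probability is at most $2^{T+1}\exp(-2^m/4)$. This is below $2/3$ when $T<2^m/3-2$. ∎

**Lemma 5 (A squeezed state).** *Let $w\ge1$ and $b\ge12w$ be integers, and let $S=\sum_{j=1}^bX_j$. There is a permutation-symmetric unit vector $u$ on $b$ qubits with*

$$
\|Su\|^2\le36b/w,\qquad\sum_{j=1}^b\|(Z_j-I)u\|^2\le24w .
$$

*Proof.* Let $|D_\ell\rangle$ be the normalized uniform superposition of strings of weight $\ell$. With $t_\ell=\sqrt{\ell(b-\ell+1)}$,

$$
S|D_\ell\rangle=t_\ell|D_{\ell-1}\rangle+t_{\ell+1}|D_{\ell+1}\rangle .
$$

Let $u$ be the normalization of

$$
\bar u=\sum_i(-1)^ic_i|D_{2i}\rangle,\qquad c_i=\max(0,\,w-|i-2w|).
$$

Every string in its support has weight at most $6w$, which gives the second bound.

The vector $S\bar u$ has coefficients $\pm(t_{2i+1}c_i-t_{2i+2}c_{i+1})$ for $w\le i<3w$, and no others. For $\ell=2i+1$ in this range,

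$$
wb\le t_\ell^2\le6wb,\qquad|t_{\ell+1}^2-t_\ell^2|=|b-2\ell|\le b .
$$

Hence $|t_{\ell+1}-t_\ell|\le\sqrt{b/w}$. Since $|c_i-c_{i+1}|\le1$ and $c_{i+1}\le w$, each coefficient has modulus at most $(\sqrt6+1)\sqrt{wb}$.

Thus $\|S\bar u\|^2\le24w^2b$, while $\|\bar u\|^2=(2w^3+w)/3$. The first bound follows. ∎

**Lemma 6 (Reading a block sum).** *Let $x_1,\dots,x_b$ be independent $N(0,\sigma^2)$ variables, with $\sigma\le1$ and $\sigma\sqrt b\ge24$. Put $y=\sum_jx_j/(\sigma\sqrt b)$. There is a symmetric state $u$ such that measuring $S/(\sigma\sqrt b)$ on $R(x)u$ gives an outcome $\widehat y$ with*

$$
\big(\mathbb E|\widehat y-y|^2\big)^{1/2}\le\xi:=2\sigma+13(\sigma^2b)^{-1/4}.
$$

*Proof.* Use Lemma 5 with $w=\lceil\sqrt b/\sigma\rceil\le2\sqrt b/\sigma\le b/12$. We have $R^\dagger X_jR=\cos x_j\,X_j+\sin x_j\,Z_j$. With $\eta=\mathbb E\cos x_j$,

$$
R^\dagger SR-\sum_jx_j=\eta S+\sum_j(\cos x_j-\eta)X_j+\sum_j\sin x_j\,(Z_j-I)+\sum_j(\sin x_j-x_j).
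$$

Apply each term to $u$ and take the root mean square over $x$. Within each of the last three sums, the coefficients are independent and centered, so cross terms vanish. The four terms are bounded by

$$
6\sqrt{b/w},\qquad\sigma^2\sqrt b,\qquad\sigma\sqrt{24w},\qquad\sigma^3\sqrt b .
$$

Here we used $|1-\cos x|\le x^2/2$, $|\sin x|\le|x|$ and $|\sin x-x|\le|x|^3/6$. Adding these bounds and dividing by $\sigma\sqrt b$ proves the claim. ∎

**Proof of Theorem 3.** Take $c\le1$ and form $m$ blocks of $b=\lfloor d/m\rfloor$ qubits. Leftover qubits play no role. The definition of $m$ gives

$$
\sigma^2\le c/m,\qquad\sigma^2b\ge m^2/(2c^3).
$$

For small $c$, Lemma 6 applies to every block. The vector $y$ of normalized block sums has law $N(0,I_m)$. The joint measurement outcome satisfies

$$
\mathbb E|\widehat y-y|\le\xi\sqrt m\le2\sqrt c+13(2c^3)^{1/4}. \tag{7}
$$

We use the random ball partition of Charikar et al. (1998). Take a unit-rate Poisson process on $\mathbb R^m\times[0,\infty)$, with the last coordinate regarded as time. Assign each point of $\mathbb R^m$ to the earliest center within distance $\rho=\sqrt m/4$. Almost surely this gives a countable measurable partition.

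Let $\Omega_m$ be the volume of the unit ball in $\mathbb R^m$. Since $\Omega_m\le(2\pi e/m)^{m/2}$, every cell has Gaussian measure at most

$$
(2\pi)^{-m/2}\Omega_m\rho^m\le(e/16)^{m/2}\le2^{-m}.
$$

Two points at distance $t$ are separated only if the earliest center in the union of their two balls lies in the symmetric difference. The symmetric difference has volume at most $2t\Omega_{m-1}\rho^{m-1}$. Using $\Omega_{m-1}/\Omega_m\le\sqrt m$, the probability of separation is at most $8t$.

By (7), if $c$ is small enough, some fixed partition separates $y$ from $\widehat y$ with probability at most $\varepsilon_0^2/32$. Let $\chi(x)$ be the cell of $y$. For each cell, take the joint spectral projector of the block observables onto the outcomes in that cell. Then (6) holds with $U=R$, and Lemma 4 completes the proof. ∎

**Proof of Proposition 2.** Again use $m$ blocks of size $b=\lfloor d/m\rfloor$. Let $\chi(x)$ be the vector of signs of the block statistics $y_i$ specified below. If the readout has root-mean-square error at most $\xi$, then for every $t>0$,

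$$
\Pr(\operatorname{sign}\widehat y_i\ne\operatorname{sign}y_i)\le\Pr(|y_i|\le t)+\xi^2/t^2 . \tag{8}
$$

*Setting (a).* Use Lemma 6 and $t=\xi^{2/3}$. The probability that some sign is wrong is $O(m\xi^{2/3})$, where

$$
\xi=O\big(d^{-a}+d^{-(1-2a-c)/4}\big).
$$

This probability tends to zero when $c$ is small enough.

*Setting (b).* Two layers implement

$$
e^{ixY/2}e^{-i\vartheta X/2}e^{-ixY/2}=e^{-i\vartheta(\cos x\,X+\sin x\,Z)/2}
$$

on each qubit. After a fixed change of basis, this becomes $U_j=e^{-i\vartheta(\cos x_jX_j+\sin x_jY_j)/2}$. The rotation formula gives

$$
U_j^\dagger X_jU_j=X_j+\sin\vartheta\sin x_j\,Z_j-(1-\cos\vartheta)\big(\sin^2x_j\,X_j-\sin x_j\cos x_j\,Y_j\big).
$$

By symmetry, $\sin x_j$ and $\sin x_j\cos x_j$ are centered. For $0<\vartheta\le1$, summing over one block yields

$$
U^\dagger SU-\sin\vartheta\sum_j\sin x_j=\eta'S+\sin\vartheta\sum_j\sin x_j\,(Z_j-I)+\sum_jM_j .
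$$

Here $|\eta'|\le1$, and the $M_j$ are independent centered operators of norm at most $\vartheta^2$. On the state of Lemma 5, the right side has root mean square at most

$$
6\sqrt{b/w}+\vartheta\sqrt{24w}+\vartheta^2\sqrt b .
$$

Choose $\vartheta=b^{-1/6}$ and $w=\lceil b^{2/3}\rceil$. Measuring $S/(\sqrt b\sin\vartheta)$ then estimates $y_i=b^{-1/2}\sum_j\sin x_j$ with $\xi=O(b^{-1/6})$.

The Berry–Esseen theorem gives $\Pr(|y_i|\le t)=O(t+b^{-1/2})$, with a constant depending on the density. Taking $t=b^{-1/9}$ in (8), some sign is wrong with probability $O(mb^{-1/9})=O(c^{10/9})$. This is at most $\varepsilon_0^2/32$ for small $c$.

*Conclusion in both settings.* The statistics $y_i$ are independent, symmetric and atomless, so $\chi(x)$ is uniform. Lemma 4 gives the kernels and the shot bound.

A symmetric state on $b$ qubits can be prepared with $O(b^2)$ gates (Bärtschi and Eidenbenz, 2019). The entangler computes block Hamming weights in the $X$ basis, compares them with $b/2$, evaluates $f$ once, and uncomputes. This gives the stated circuit size. ∎

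### B.5 The Bandwidth Law

**Proof of Theorem 4.** The lower bound follows from Theorem 3 with $\varepsilon_0=1/8$. It is trivial when $m=0$.

Theorem 2 and the estimate $\gamma\ge\min(\sigma^2,1)/5$ give the upper bound $C(1+\sigma^{-2})\ln d$.

For the other upper bound, note that $\|\partial_j\phi\|\le1$ for a two-layer map. Hence $|\nabla\kappa^Q|^2\le8d$ in the $2d$ variables. The squared norm of the Hermite components above degree $K$ is at most

$$
\sigma^2\,\mathbb E|\nabla\kappa^Q|^2/K\le8\sigma^2d/K .
$$

With $K=\lceil C\sigma^2d\rceil$, the kernel is therefore within $1/32$ of the unit ball of a fixed polynomial space of dimension at most $(2d+1)^K$.

Take a $1/32$-net of that ball and clip its members to $[0,1]$. Least squares over this family achieves error $1/8$ with $O((2d+1)^K)$ shots. This gives the upper bound $C(1+\sigma^2d)\ln d$. ∎

**One layer.** The first row of Table 1 is the usual random-feature bound. A one-layer kernel has the form $|\sum_sp(s)e^{is\cdot(x-x')}|^2$ for a distribution $p$ on $\{0,1\}^d$. Replacing $p$ by the empirical law of a suitable constant number of samples gives error at most $1/16$. There are $2^{O(d)}$ such kernels, so least squares needs $O(d)$ shots.
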